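# How Much Likelihood Does an Extra Mode Buy? Sharp Penalties for Deformable Templates With Grouped Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A density with $M$ modes can be described by a warping function and $2M-2$ height ratios, so a further mode adds only two parameters. We determine how much likelihood these parameters gain when they are not needed. A sample of size $n$ on $[0,1]$ is grouped into $K=n^{\kappa+o(1)}\le n$ equal cells, with $\kappa>0$, and the likelihood is maximized over all warps and height ratios. The likelihood ratio statistic for an extra mode is at most $(6\sqrt3+o_P(1))\log K$, uniformly over densities with at most $M$ modes, and densities with a plateau attain this bound. For $\kappa>1/3$ we also find the exact constant under a power-law condition on the slope of the density. When $K=n$, the statistic grows like $7.91\log n$ at a warped piecewise linear template, and like $8.31\log n$ at a smooth density with nondegenerate critical points. These constants give the exact penalty thresholds for consistent selection of the number of modes. At each of these densities, the number of modes selected by BIC diverges if $\kappa\ge1/2$.

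**KEYWORDS** Branching processes; Deformation group; Height ratios; Likelihood ratio; Minimal penalty; Modality constraints

## 1. Introduction

The number of modes is among the most interpretable features of a probability density. Dasgupta, Pati, Jermyn, and Srivastava (2021) estimate a density with a known number $M$ of modes by maximizing the likelihood over the family

$$p_{\lambda,\gamma}=\frac{g_\lambda\circ\gamma}{\int_0^1 g_\lambda\circ\gamma},\qquad \lambda\in\Lambda_M,\ \gamma\in\Gamma .$$

Here $g_\lambda$ is a piecewise linear template with $M$ modes that vanishes at $0$ and $1$. The vector $\lambda$ lists the heights of its other $2M-2$ interior extrema relative to the first mode, and $\Gamma$ is the group of increasing diffeomorphisms of $[0,1]$.

In this parameterization the infinite-dimensional factor $\Gamma$ is the same for every $M$, and consecutive models differ by two real parameters. It is therefore natural to ask what those two parameters are worth. Does their likelihood ratio statistic stay bounded, as in Wilks' theorem? Can $M$ be chosen by charging the usual BIC price for each height ratio? The supplement of Dasgupta et al. (2021) mentions penalized likelihood for the number of modes, but does not analyze it.

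### 1.1. Challenges and Current Literature

Most inference on modality avoids the likelihood. Examples are the critical bandwidth test (Silverman 1981), the dip test (Hartigan and Hartigan 1985), and the excess mass test (Müller and Sawitzki 1991). Cheng and Hall (1999) show that the calibration of such tests depends on the flat points of the null density. Davies and Kovac (2004) and Dümbgen and Walther (2008) infer modes by taut strings and by multiscale tests.

Likelihood ratio theory under order restrictions is classical for a fixed number of cells (Robertson, Wright, and Dykstra 1988). In nonparametric models, Banerjee and Wellner (2001) obtain a bounded statistic for a pointwise hypothesis on a monotone function. Groeneboom and Pyke (1983) find logarithmic growth for statistics based on the convex minorant of a uniform empirical distribution function. Neither problem has free turning points.

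The closest results concern unimodal regression. Bellec (2018), Chatterjee and Lafferty (2019), and Flammarion, Mao, and Rigollet (2019) bound the cost of an unknown mode by a multiple of $\log n$. Gao, Han, and Zhang (2020) show that this order is unavoidable for piecewise constant signals. These results do not give sharp constants. They also compare a fit with the truth, and the resulting bounds are logarithmic only for signals close to step functions with few pieces. For a general density, entropy bounds control each maximized log-likelihood only to order $n^{1/3}$. Our problem requires the difference of two such maxima to within $o(\log n)$.

### 1.2. Proposed Formulation and Its Novelty

The likelihood of ungrouped data is unbounded over $\Lambda_M\times\Gamma$, since a warp can concentrate a mode on one observation. We therefore use the exact likelihood of data grouped into $K$ cells, and leave the warp unrestricted. We obtain three results, which to our knowledge are new.

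First, we give a finite-sample bound on the statistic that holds at every null density, with the optimal constant $6\sqrt3$.

Second, we compute the exact first-order growth of the statistic in terms of the order of the flattest point of the density, when $K$ exceeds $n^{1/3}$ by a power of $n$.

Third, we identify the penalty threshold for consistent selection of $M$. Over all continuous densities with finitely many modes, it is $3\sqrt3\log K$ per height ratio.

### 1.3. Overview of the Approach

For the upper bound, we show that a superfluous mode can always be removed by moving the fit toward the truth on one peak and one valley. The likelihood lost is controlled through concave majorants of random walks.

For the lower bound, we insert a peak and a valley into the optimal $M$-modal fit. Each is a sum of nested bumps at many scales, and their locations are chosen by a branching process. Neither argument has to evaluate the maximized likelihood itself.

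## 2. A Universal Bound for the Likelihood Ratio

A function or sequence $f$ has *at most $M$ modes* if there are no points $x_1<y_1<x_2<\dots<y_M<x_{M+1}$ with $f(x_i)>f(y_i)<f(x_{i+1})$ for all $i$. Such a configuration is a *zigzag* with $M+1$ peaks. We call $f$ *unimodal* if it has at most one mode. It has *exactly* $M$ modes if $M\ge1$ is the smallest valid bound.

Let $X_1,\dots,X_n$ be independent with density $p_0$ on $[0,1]$. Divide $[0,1]$ into $K$ equal cells $B_k$, where $2\le K\le n$, and let $N_k$ be the cell counts. Define

$$L_M=\sup_{\lambda\in\Lambda_M,\,\gamma\in\Gamma}\ \sum_{k=1}^K N_k\log\int_{B_k}p_{\lambda,\gamma},\qquad D_M=2(L_{M+1}-L_M).$$

**Theorem 1.** *For every $\epsilon>0$ there are $C,\delta>0$, depending only on $\epsilon$, such that for all $2\le K\le n$, all $M_0\geq1$, and every $p_0$ with at most $M_0$ modes,*

$$P\Big(\sup_{M\ge M_0}D_M>(6\sqrt3+\epsilon)\log K\Big)\le CK^{-\delta}\log n .$$

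The density need not be bounded or continuous, and the constants do not depend on $M_0$. All proofs are in the supplementary materials below.

## 3. Exact Asymptotic Results

From now on, $\log K/\log n\to\kappa\in(0,1]$.

For $1\le\alpha<\infty$, we say that $p_0$ has *flatness* $\alpha$ if the following hold.

- $p_0$ is continuous on $[0,1]$, and continuously differentiable outside a finite set $\mathcal Z$.
- There are $z\in\mathcal Z\cap(0,1)$ with $p_0(z)>0$, and constants $c,C>0$, such that
$$c\,\mathrm{dist}(x,\mathcal Z)^{\alpha-1}\le|p_0'(x)|\le C|x-z|^{\alpha-1}\qquad(x\notin\mathcal Z).$$

We say that $p_0$ has flatness $\infty$ if it is a positive constant on some interval.

Every warped template $p_{\lambda,\gamma}$ has flatness $1$. A $C^2$ density with an interior mode has flatness $2$ if $p_0''\ne0$ at every zero of $p_0'$.

Set $\rho(\infty,\kappa)=6\sqrt3\,\kappa$. For $\alpha<\infty$ and $\kappa>1/3$, set

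$$\rho(\alpha,\kappa)=\min_{u>1}\ \frac{2u^2}{u^2-1}\,\max\Big\{2u\Big(\kappa-\frac1{2\alpha+1}\Big),\ \frac13+2u\Big(\kappa-\frac13\Big)\Big\}.\tag{1}$$

**Theorem 2.** *Let $p_0$ have at most $M_0$ modes and flatness $\alpha\in[1,\infty]$. If $\alpha<\infty$, assume $\kappa>1/3$. Write $\rho=\rho(\alpha,\kappa)$. For every $\epsilon>0$:*

*(a) $P\big(\sup_{M\ge M_0}D_M\le(\rho+\epsilon)\log n\big)\to1$;*

*(b) $P\big(D_M\ge(\rho-\epsilon)\log n\big)\to1$ for each fixed $M\ge1$.*

*In particular, $D_M/\log n\to\rho$ in probability for each fixed $M\ge M_0$.*

Let $u_\kappa>\sqrt3$ solve $u^3-3u=1/(3\kappa-1)$. Section S2.1 shows that

$$\rho(1,\kappa)=2\Big(\kappa-\frac13\Big)u_\kappa^3,\qquad \rho(\alpha,\kappa)=6\sqrt3\Big(\kappa-\frac1{2\alpha+1}\Big)\ \text{ for }\ \alpha\ge\frac{4\sqrt3+1}{4\sqrt3-2}\approx1.61 .$$

The two terms in (1) correspond to two places for a spurious mode. It can use the single long window around the flattest point, or the best of $n^{1/3}$ shorter windows on the slopes. The first term determines the constant for smooth densities, and the second determines it for warped templates.

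**Table 1.** The limit of $D_M/\log n$.

| Null density | $K\asymp\sqrt n$ | $K=n$ |
|---|---|---|
| Warped template ($\alpha=1$) | $8/3\approx2.67$ | $\approx7.91$ |
| Nondegenerate smooth ($\alpha=2$) | $9\sqrt3/5\approx3.12$ | $24\sqrt3/5\approx8.31$ |
| Plateau ($\alpha=\infty$) | $3\sqrt3\approx5.20$ | $6\sqrt3\approx10.39$ |

## 4. Application to Selecting the Number of Modes

Charge $\pi_n>0$ for each height ratio, where $\pi_n/\log n\to\tau\in[0,\infty)$. Let $\hat M$ be the smallest maximizer of

$$2L_M-(2M-2)\pi_n$$

over all $M\ge1$. No upper bound on $M$ is imposed.

**Theorem 3.** *Let $p_0$ be continuous with exactly $M_0$ modes.*

*(a) If $\tau>3\sqrt3\,\kappa$, then $P(\hat M=M_0)\to1$.*

*(b) Suppose that the assumptions of Theorem 2 also hold. If $\tau>\rho/2$, then $P(\hat M=M_0)\to1$. If $\tau<\rho/2$, then $\hat M\to\infty$ in probability.*

The case $\alpha=\infty$ shows that the constant in (a) cannot be lowered. AIC has $\tau=0$ and BIC has $\tau=1$. By (1), $\rho(\alpha,\kappa)\ge\rho(1,1/2)=8/3$ whenever $\kappa\ge1/2$. In that range, both criteria select a diverging number of modes at every density covered by (b).

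## 5. Discussion

Counting height ratios understates the cost of a mode. A new turning point lets the warp follow the noise at all scales around a location of its choice, and each scale contributes to the likelihood.

The results have three limitations.

- They concern grouped data and the full group $\Gamma$. They do not cover ungrouped data with the truncated Fourier representation of Dasgupta et al. (2021).
- For finite $\alpha$ and $\kappa\le1/3$, we give the upper bound of Theorem 1 but not the exact constant.
- They are first-order results. Lower-order terms may be substantial at practical sample sizes, so Table 1 does not provide finite-sample critical values.

## Supplementary Materials

Section S1 proves Theorem 1, together with the lemmas for adding and removing a mode. Section S2 proves Theorem 2. Section S3 proves Theorem 3. These sections follow the references.

---

## S1. Proof of Theorem 1

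### S1.1. Preliminaries and Auxiliary Results

The letters $c,C$ denote positive constants that may change from line to line. Put $\mu_k=n\int_{B_k}p_0$ and $\bar\mu=n/K\ge1$. For a set $E$ of indices, $N(E)$ and $\mu(E)$ denote sums over $E$.

A sequence has at most $M$ modes exactly when its indices can be cut into $2M$ consecutive, possibly empty *runs* on which it is alternately nondecreasing and nonincreasing. For $f\in[0,\infty)^K$, with $0\log0=0$, let

$$\ell(f)=\sum_k(N_k\log f_k-f_k),\qquad \ell_M=\max\{\ell(f):f\text{ has at most }M\text{ modes}\}.$$

The maximum is attained, and scaling shows that every maximizer has $\sum f_k=n$. We claim that

$$L_M=\ell_M+n-n\log n,\qquad\text{so that}\qquad D_M=2(\ell_{M+1}-\ell_M).$$

A zigzag of cell averages yields a zigzag of the density. Hence the cell probabilities of a density with at most $M$ modes have at most $M$ modes, which gives "$\le$".

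Conversely, a histogram with at most $M$ modes is an $L^1$ limit of continuous piecewise linear densities that vanish only at $0$ and $1$, have no flat piece, and have exactly $M$ modes. Narrow notches supply any missing modes. Each such density is $p_{\lambda,\gamma}$ for a piecewise linear increasing bijection $\gamma$, and $\gamma$ is a uniform limit of elements of $\Gamma$. This gives "$\ge$".

Define

$$\Phi(\nu,y)=y\log(y/\nu)-y+\nu\ \ge\ (\sqrt y-\sqrt\nu)^2 .$$

For a Poisson or binomial variable $Y$ with mean $\nu$, Chernoff's bound gives

$$P\big(\Phi(\nu,Y)>t,\ \pm(Y-\nu)>0\big)\le e^{-t}\tag{2}$$

for either sign. Let $\Omega_n$ be the event that all cells with $\mu_k<n^{-2}$ are empty and that

$$\big|\sqrt{N(E)}-\sqrt{\mu(E)}\big|\le\sqrt{3\log n}\quad\text{for every interval }E.$$

By (2) and a union bound, $P(\Omega_n)\ge1-3/n$.

**Lemma 1 (Adding a mode).** *Let $f\geq0$ have at most $M$ modes and $\ell(f)>-\infty$. Let $E$ be an interval inside one of its $2M$ runs, and let $b\ge0$. Suppose that either $f\ge b$ on $E$ and $N(E)\le b|E|$, or $f\le b$ on $E$ and $N(E)\ge b|E|$. Then*

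$$\ell_{M+1}-\ell(f)\ge\big(\sqrt{N(E)}-\sqrt{b|E|}\big)^2 .$$

*Proof.* If $b=0$, then $N(E)=0$ and the claim is trivial. Otherwise add $t=N(E)/|E|-b$ to $f$ on $E$. The result is nonnegative. Monotonicity of the run can fail at only one end of $E$, so the result has at most $M+1$ modes.

In both cases $t/f_k\ge t/b$ whenever $k\in E$ and $N_k>0$. The gain in $\ell$ is therefore at least $N(E)\log(1+t/b)-t|E|=\Phi(b|E|,N(E))$. ∎

**Lemma 2 (Removing a mode).** *Let $\mu$ have at most $M$ modes, and let $f\ge0$ have exactly $M+1$. There are a sequence $\tilde f$ with at most $M$ modes, a level $b\in[0,\max f]$, an interval $H$ inside one of the $2M$ runs of $\tilde f$, and disjoint, possibly empty intervals $I,J\subset H$ such that:*

- *$\tilde f=b$ on $H$, and $\tilde f=f$ outside $I\cup J$;*
- *on $I$, $f$ is unimodal and $f>b\ge\mu$;*
- *on $J$, $-f$ is unimodal and $f<b\le\mu$.*

*Proof.* Set $f_0=f_{K+1}=0$. Choose indices $0=y_0<x_1<y_1<\dots<x_{M+1}<y_{M+1}=K+1$ such that $f$ is nondecreasing on each $[y_{i-1},x_i]$ and nonincreasing on each $[x_i,y_i]$. Define

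$$I_i(b)=\{k\in(y_{i-1},y_i):f_k>b\},\qquad b_i^+=\max_{y_{i-1}<k<y_i}\min(f_k,\mu_k),$$

$$J_i(b)=\{k\in(x_i,x_{i+1}):f_k<b\},\qquad b_i^-=\min_{x_i<k<x_{i+1}}\max(f_k,\mu_k).$$

The sets $I_i(b)$ and $J_i(b)$ are intervals on which $f$ and $-f$, respectively, are unimodal. We have $\mu\le b$ on $I_i(b)$ if $b\ge b_i^+$, and $\mu\ge b$ on $J_i(b)$ if $b\le b_i^-$.

Suppose that $b_i^+>b_i^-<b_{i+1}^+$ for all $i\le M$. Let $k_i$ attain $b_i^+$ and let $j_i$ attain $b_i^-$. Then $f_{k_i}>f_{j_i}$. If $j_i\le k_i$, both indices would lie in $(x_i,y_i)$, where $f$ is nonincreasing, which is impossible. So $k_i<j_i$, and likewise $j_i<k_{i+1}$. Since also $\mu_{k_i}>\mu_{j_i}<\mu_{k_{i+1}}$, the sequence $\mu$ has a zigzag with $M+1$ peaks, a contradiction.

After reversing the indices if necessary, we thus have $b_i^+\le b_i^-$ for some $i\le M$. Because $b_i^+\le f_{x_i}$ and $b_i^-\ge f_{y_i}$, we can choose $b_0\in[b_i^+,b_i^-]\cap[f_{y_i},f_{x_i}]$. In each case below, $\tilde f$ equals $b$ on $I\cup J$ and $f$ elsewhere.

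1. If $f_{y_{i-1}}>b_0$, then $i\geq2$. Take $b=f_{y_{i-1}}$, $H=I=I_i(b)$, and $J=\emptyset$. Then $\tilde f$ is nonincreasing on $[x_{i-1},y_i]$.
2. Otherwise, if $f_{x_{i+1}}<b_0$, take $b=f_{x_{i+1}}$, $H=J=J_i(b)$, and $I=\emptyset$. Then $\tilde f$ is nonincreasing on $[x_i,y_{i+1}]$.
3. Otherwise take $b=b_0$, $I=I_i(b)$, and $J=J_i(b)$. Then $\tilde f$ is nondecreasing on $[y_{i-1},x_{i+1}]$. Let $H=\{k\in(y_{i-1},x_{i+1}):\tilde f_k=b\}$.

In each case three consecutive runs merge into one that contains $H$. ∎

We use the following form of Spitzer's (1956) combinatorial lemma. Let $Z_1,\dots,Z_m$ be iid with partial sums $S_j$, and let $\mathcal C$ range over the cycles of an independent uniform permutation of $\{1,\dots,m\}$. The concave majorant of the walk has the law of the curve formed by arranging the segments $(|\mathcal C|,Z(\mathcal C))$ in order of decreasing slope (Abramson and Pitman 2011, Theorem 1, which allows ties). Consequently, as random functions of $y$,

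$$\max_{0\le j\le m}(S_j-jy)\ \overset{d}{=}\ \sum_{\mathcal C}\big(Z(\mathcal C)-|\mathcal C|y\big)_+ .\tag{3}$$

We combine (3) with integration over level sets, a device that links order-restricted likelihood to excess mass (see Polonik 1998).

For an interval $Q$, define

$$W^\pm(Q)=\sup\sum_{k\in I}\big\{N_kh_k-b(e^{h_k}-1)\big\}.$$

The supremum is over levels $b\in[n^{-2},n]$, possibly empty intervals $I\subset Q$ on which $\pm(b-\mu_k)\ge0$, and sequences $h$ on $I$ such that $\pm h$ is nonnegative and unimodal. The variable $W^+$ is nondecreasing in the counts, and $W^-$ is nonincreasing.

Write $E_*$ for expectation when the $N_k$ are instead independent Poisson variables with means $\mu_k$.

**Lemma 3.** *Let $0<\theta<1$, $u=(1-\theta)^{-1/2}$, and $\epsilon>0$. Then*

$$E_*\,e^{\theta W^\pm(Q)}\le C|Q|^{u+\epsilon}\log n,$$

*where $C$ depends only on $\theta$ and $\epsilon$.*

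*Proof.* **Step 1: equal means.** Let $Z_k$ be iid Poisson($\beta$), and put

$$A_m^\pm=\int_0^\infty\max_{0\le j\le m}\big\{\pm(S_j-j\beta e^{\pm y})\big\}\,dy .$$

If $\pm h$ is nonnegative and nonincreasing, its level sets are initial segments. Integrating over them gives

$$\sum_{k\le m}\{Z_kh_k-\beta(e^{h_k}-1)\}\le A_m^\pm.$$

By (3), $A_m^\pm$ has the law of $\sum_{\mathcal C}\Phi^\pm(|\mathcal C|\beta,Z(\mathcal C))$, where $\Phi^\pm(\nu,y)=\Phi(\nu,y)1\{\pm(y-\nu)>0\}$. The cycle index formula then gives, for $0<x<1$,

$$\sum_{m\ge0}x^mEe^{\theta A_m^\pm}=\exp\Big(\sum_{j\ge1}\frac{x^j}{j}\phi(j\beta)\Big),\qquad \phi(\nu)=Ee^{\theta\Phi^\pm(\nu,\mathrm{Poisson}(\nu))}.$$

By (2), the variables defining $\phi$ are uniformly integrable and $\phi\le1/(1-\theta)$. Hence $\phi(\nu)\to1$ as $\nu\to0$. By the central limit theorem, $\phi(\nu)\to(1+u)/2$ as $\nu\to\infty$.

So $\phi\le(1+u)/2+\epsilon$ outside some compact interval $[\nu_0,\nu_1]\subset(0,\infty)$. The sum of $1/j$ over $j\beta\in[\nu_0,\nu_1]$ is at most $1+\log(\nu_1/\nu_0)$. The generating function is therefore at most $C(1-x)^{-(1+u)/2-\epsilon}$, uniformly in $\beta$.

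Since $A_m^\pm$ is nondecreasing in $m$, the generating function is also at least $x^m(1-x)^{-1}Ee^{\theta A_m^\pm}$. Taking $x=1-1/(2m)$ yields

$$Ee^{\theta A_m^\pm}\le Cm^{(u-1)/2+\epsilon}\qquad(m\ge1).$$

Let $U_\beta^\pm(Z)$ be the supremum of $\sum_{k\in Q}\{Z_kh_k-\beta(e^{h_k}-1)\}$ over $h$ with $\pm h$ nonnegative and unimodal. A unimodal sequence splits into two monotone parts in one of $|Q|+1$ ways, and for each split the two parts involve independent variables. Thus

$$Ee^{\theta U_\beta^\pm(Z)}\le C|Q|^{u+2\epsilon}.\tag{4}$$

**Step 2: general means.** Fix $r>1$ close to $1$, and let $\psi(h)=e^h-1-h$.

For $W^+$, round $b$ up to the next integer power $\beta$ of $r$, and put $q=\beta/b\in[1,r]$. We have $\mu_k\le b$ on $I$, and $\psi(h)\ge q^2\psi(h/q)$ for $h\ge0$. Therefore

$$N_kh_k-b(e^{h_k}-1)\le(N_k-\mu_k)h_k-b\psi(h_k)\le q\big\{Y_kh_k/q-\beta(e^{h_k/q}-1)\big\},$$

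where $Y_k=N_k+\beta-\mu_k$. For each cell with $\mu_k\le\beta$, let $Z_k$ be $N_k$ plus an independent Poisson($\beta-\mu_k$) variable.

For $W^-$, round $b$ down to an integer power $\beta$ of $r$. On $I$ we have $\mu_k\ge b$ and $h_k\le0$, so

$$N_kh_k-b(e^{h_k}-1)\le(b/\beta)\big\{Y_kh_k-\beta(e^{h_k}-1)\big\},$$

where now $Y_k=\beta N_k/\mu_k$. For each cell with $\mu_k\ge\beta$, obtain $Z_k$ by thinning $N_k$ with retention probability $\beta/\mu_k$.

In either case, give the remaining cells fresh Poisson($\beta$) variables $Z_k$, and set $Y_k=\beta$ there. The $Z_k$ are then iid Poisson($\beta$), and $Y=E(Z\mid N)$.

We have shown that $W^\pm(Q)\le r\max_\beta U_\beta^\pm(Y)$, where $Y$ depends on $\beta$ and $\beta$ takes $O(\log n)$ values. Since $U_\beta^\pm$ is convex, Jensen's inequality allows us to replace $Y$ by $Z$ in each exponential moment. Apply (4) with $r\theta$ in place of $\theta$ and a smaller $\epsilon$, taking $r$ sufficiently close to $1$. ∎

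### S1.2. Main Proof

Let $M\ge M_0$, and let $f$ attain $\ell_{M+1}$. If $f$ has at most $M$ modes, then $D_M=0$. Otherwise apply Lemma 2. We claim that on $\Omega_n$,

$$D_M/2\le\ell_{M+1}-\ell(\tilde f)\le W^+(H)+W^-(H)+1/n .\tag{5}$$

If $b\ge n^{-2}$, take $h=\log(f/b)$ in the definition of $W^\pm$. Cells with $f_k=0$ have $N_k=0$ and are handled by a limit. If $b<n^{-2}$, the cells of $I$ are empty and contribute at most $0$ to $\ell(f)-\ell(\tilde f)$, while those of $J$ contribute at most $Kb\le1/n$. This proves (5).

It remains to bound $W^\pm=W^\pm(\{1,\dots,K\})$, which dominates $W^\pm(H)$ and does not depend on $M$. A Poisson($n$) variable is at least $n$ with probability at least $1/2$, and at most $n$ with probability at least $1/2$. By monotonicity in the counts, the multinomial tails of $W^\pm$ are thus at most twice their Poisson tails.

Lemma 3 with $\theta=2/3$, so that $u=\sqrt3$, now gives for any $\epsilon'>0$

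$$P(W^\pm>t)\le CK^{\sqrt3+\epsilon'}e^{-2t/3}\log n .\tag{6}$$

Take $t=\frac14\{(6\sqrt3+\epsilon)\log K-1\}$ and $\epsilon'=\epsilon/12$. Together with (5) and $P(\Omega_n^c)\le3/K$, this proves the theorem. ∎

## S2. Proof of Theorem 2

Constants may now depend on $p_0$ and, in the lower bound, on $M$.

### S2.1. Preliminaries and Auxiliary Results

We first solve the minimization in (1). For $\alpha<\infty$ and $0\le t\le1$, put

$$s_t=\frac{1-t}{2\alpha+1}+\frac t3,\qquad a_t=\frac t3,\qquad d_t=\kappa-s_t>0 .$$

Below, there will be about $n^{a_t}$ usable windows of length $n^{-s_t}$, each with about $n^{d_t}$ cells. Direct calculation gives

$$(\alpha-1)(a_t-s_t)=\frac{3s_t-1}2,\qquad \rho=2\min_{u>1}\max_{0\le t\le1}\frac{a_t+2ud_t}{1-u^{-2}}.\tag{7}$$

For fixed $t$, the ratio in (7) is minimized where $u^3-3u=a_t/d_t$, with value $d_tu^3$. Its numerator is linear in $t$ with slope $(1-u/\bar u)/3$, where $\bar u=(2\alpha+1)/(4\alpha-4)\in(0,\infty]$.

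Let $u_*$ be the point of $[\sqrt3,u_\kappa]$ nearest to $\bar u$. Since $a_t/d_t$ increases from $0$ to $1/(3\kappa-1)$, there is a $t_*$ with $a_{t_*}/d_{t_*}=u_*^3-3u_*$. If $u_*>\bar u$ then $t_*=0$, and if $u_*<\bar u$ then $t_*=1$. Hence $(t_*,u_*)$ is a saddle point. Writing $s,a,d$ for the values at $t_*$, we obtain

$$\rho=2du_*^3,\qquad u_*^3-3u_*=a/d .\tag{8}$$

This gives the formulas stated after Theorem 2. For $\alpha=\infty$, (8) holds with $s=a=0$, $d=\kappa$, and $u_*=\sqrt3$.

The next lemma supplies the inserted peaks. Its proof adapts the embedding of a Galton–Watson process used for branching random walks (Kingman 1975; Biggins 1976).

**Lemma 4.** *Let $g\sim\mathcal N(0,I_T)$, and let $G_T$ be the maximum of $\langle v,g\rangle$ over nonnegative unimodal unit vectors $v$. For $u\ge\sqrt3$ and $\chi=(u^3-3u)/2$,*

$$P\big(G_T\ge\sqrt{u^3\log T}\big)\ge T^{-\chi-o(1)} .$$

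*Proof.* **Step 1: a fixed location.** Let $A_m$ be the supremum of $\langle v,g\rangle-\|v\|^2/2$ over $v_1\ge\dots\ge v_m\ge0$. Integration over level sets gives

$$A_m=\int_0^\infty\max_{0\le j\le m}(S_j-jy)\,dy.$$

Equality holds because the smallest maximizing $j$ is nonincreasing in $y$.

By (3), $A_m$ is distributed as a sum of independent copies of $(g_1)_+^2/2$, one for each cycle. For $\theta<1$ and $\omega=\{1+(1-\theta)^{-1/2}\}/2$, it follows that

$$Ee^{\theta A_m}=\omega(\omega+1)\cdots(\omega+m-1)/m!=m^{\omega-1+o(1)} .$$

Let $V_m$ be the sum of two independent copies of $A_m$. Then $\log Ee^{\theta V_m}/\log m$ converges to $(1-\theta)^{-1/2}-1$, which is smooth and steep on $\theta<1$. At $\theta=1-u^{-2}$ its derivative is $u^3/2$, and its Legendre transform at $u^3/2$ is $1+\chi$. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) gives

$$P(2V_m>u^3\log m)\ge m^{-1-\chi-o(1)} .\tag{9}$$

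On this event, some nonnegative unit vector $v\in\mathbb R^{2m}$, nondecreasing on its first half and nonincreasing on its second, has $\langle v,g\rangle\ge\sqrt{u^3\log m}$.

**Step 2: a branching process.** Fix $\epsilon>0$ and a large integer $R$. Put $m=\lfloor R/\log^4R\rfloor$ and $\iota=\sqrt{2m/R}$, and suppose that $T=R^k$.

For each $R$-adic interval $Q$ of indices, let $\zeta_Q=g(Q)/\sqrt{|Q|}$. If $Q$ has children $Q^1,\dots,Q^R$, define

$$y^Q_i=\zeta_{Q^i}-R^{-1/2}\zeta_Q,\qquad i=1,\dots,R .$$

By orthogonality, the vectors $y^Q$ are iid and independent of $\zeta$ at the root.

Call an even $i\in[m,R-m]$ *successful* for $Q$ if $\|y^Q\|_\infty\le\log R$ and there is a nonnegative unit vector $v\in\mathbb R^R$ such that:

- $v$ is supported on $(i-m,i+m]$;
- $v$ is nondecreasing up to $i$ and nonincreasing from $i+1$;
- $\langle v,y^Q\rangle\ge\sqrt{u^3\log m}-1$.

For each successful $i$, take the maximizing $v$. Select whichever of $Q^i,Q^{i+1}$ carries the larger entry of $v$, with ties going to $Q^i$. Distinct values of $i$ select distinct children, and the selection depends only on $y^Q$. The selected descendants of the root therefore form a Galton–Watson process.

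Each such $v$ satisfies $R^{-1/2}\sum_jv_j\le\iota$. The events $|\zeta_Q|>\log R$ and $\|y^Q\|_\infty>\log R$ have probability smaller than any power of $1/R$. Applying (9) to the variables $\zeta_{Q^j}$ shows that the offspring mean $\beta$ is at least $R^{-\chi-\epsilon}$ for large $R$.

The offspring variance is at most $R\beta$. The size $Z_k$ of generation $k$ thus satisfies $\mathrm{Var}(Z_k)/(EZ_k)^2\le R\sum_{j=1}^k\beta^{-j}$. By the second moment inequality,

$$P(Z_k>0)\ge(1+RkT^{\chi+\epsilon})^{-1}.\tag{10}$$

**Step 3: adding the scales.** Suppose that $Q_0\supset\dots\supset Q_k$ is a selected line of descent. Suppose also that $|\zeta_{Q_0}|\le\log R$, an independent event of probability at least $1/2$. By induction, $|\zeta_{Q_j}|\le2\log R$ for all $j$.

Let $v$ be the vector that selected $Q_j$. Define $h_j\in\mathbb R^T$ to equal $v_i/\sqrt{|Q_j|}$ on the $i$th child of $Q_{j-1}$, and zero outside $Q_{j-1}$. Each $h_j$ is a nonnegative unimodal unit vector that is maximal on $Q_j$. They share the mode $Q_k$, so $h=\sum_{j=1}^kh_j$ is unimodal. For large $R$,

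$$\langle h_j,g\rangle\ge\sqrt{u^3\log m}-1-2\iota\log R\ge\sqrt{u^3\log m}-2 .$$

For $i<j$,

$$\langle h_i,h_j\rangle\le\|h_i\|_\infty\|h_j\|_1\le|Q_i|^{-1/2}\,\iota\,|Q_{j-1}|^{1/2}=\iota R^{-(j-1-i)/2}.$$

Hence $\|h\|^2\le k(1+4\iota)$. For large $R$ it follows that $G_T\ge\langle h,g\rangle/\|h\|\ge\sqrt{(u^3-\epsilon)\log T}$.

By (10), this has probability at least $T^{-\chi-\epsilon-o(1)}$ as $k\to\infty$. Since $G_T$ is nondecreasing in $T$, a general $T$ can be rounded down to a power of $R$. Applying the result to values slightly larger than $u$, with $\epsilon$ small, proves the lemma. ∎

### S2.2. Main Proof: The Upper Bound

For $\alpha=\infty$, part (a) follows from Theorem 1. Let $\alpha<\infty$. We first show that the interval $H$ in (5) is short.

By (5) and (6), with probability tending to one, $\ell_{M+1}-\ell(\tilde f)\le C\log n$ simultaneously for all $M\ge M_0$ with $D_M>0$. Since $\tilde f=b$ on $H$, Lemma 1 applies to $\tilde f$ and every interval $E\subset H$. Combined with $\Omega_n$, it gives

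$$\big|\sqrt{\mu(E)}-\sqrt{b|E|}\big|\le C\sqrt{\log n}.$$

Put $\Delta=|H|/K$. Because $p_0$ is bounded, any intervals $E,E'\subset H$ of equal length satisfy

$$|\mu(E)-\mu(E')|\le C\sqrt{n\Delta\log n}.\tag{11}$$

Suppose that $|H|\ge Kn^{-1/3}$, a quantity that tends to infinity. Let $\sigma$ be the largest distance from $\mathcal Z$ of a point in the closed cells of $H$. Since $\mathcal Z$ is finite, $\sigma\ge c\Delta$.

Within distance $\sigma/2$ of a point attaining $\sigma$, the derivative $p_0'$ has constant sign and magnitude at least $c\sigma^{\alpha-1}$. This region contains adjacent intervals $E,E'\subset H$ with $|E|=|E'|\ge c|H|$. For them, $|\mu(E)-\mu(E')|\ge cn\sigma^{\alpha-1}\Delta^2$. So (11) implies

$$n\sigma^{2\alpha-2}\Delta^3\le C\log n,\qquad\text{and hence}\qquad\Delta\le C(\log n/n)^{1/(2\alpha+1)} .\tag{12}$$

We now construct a deterministic family $\mathcal Q$ of intervals, one of which must contain $H$. For $w=2^j\lceil Kn^{-1/3}\rceil$ with $j\ge0$, consider the intervals $(iw,(i+2)w]\cap[1,K]$. Keep all of them when $j=0$. When $j\ge1$, keep those containing an interval $H$ that satisfies (12) and $w/2<|H|\le w$. Only $O(\log n)$ values of $w$ occur.

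If $\alpha=1$, each such $w$ is $n^{d_1+o(1)}$ and contributes at most $Cn^{a_1}$ intervals. If $\alpha>1$, write $w=Kn^{-s_t}$, extending the linear formulas to $-o(1)\le t\le1$. By (12) and (7), $\sigma\le n^{a_t-s_t+o(1)}$, so at most $n^{a_t+o(1)}$ intervals are kept. In both cases, for fixed $u>1$,

$$\sum_{Q\in\mathcal Q}|Q|^{2u}\le n^{\max_t(a_t+2ud_t)+o(1)} .\tag{13}$$

For large $n$, every $Q\in\mathcal Q$ has $\mu(Q)\le n/2$. The multinomial law of $(N_k)_{k\in Q}$ then has density

$$\frac{P\{\mathrm{Poisson}(n-\mu(Q))=n-N(Q)\}}{P\{\mathrm{Poisson}(n)=n\}}\le C$$

with respect to the Poisson law, by Stirling's formula.

By Harris's (1960) inequality, a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. With $\theta=1-u^{-2}$, Lemma 3 therefore gives, for any $\epsilon'>0$,

$$Ee^{\theta(W^+(Q)+W^-(Q))}\le C\,E_*e^{\theta W^+(Q)}\,E_*e^{\theta W^-(Q)}\le C|Q|^{2u+2\epsilon'}\log^2n .$$

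Take $u=u_*$, so that $\max_t(a_t+2ud_t)=\theta\rho/2$. By (13) and Markov's inequality,

$$P\Big(2\max_{Q\in\mathcal Q}\{W^+(Q)+W^-(Q)\}>(\rho+\epsilon/2)\log n\Big)\le n^{2\epsilon'-\theta\epsilon/4+o(1)} .$$

This tends to zero for small $\epsilon'$, and (5) completes the proof of (a). ∎

### S2.3. Main Proof: The Lower Bound

**Step 1: a nearly flat region.** Take $s,a,d,u_*$ from (8). If $\alpha=\infty$, let $z$ be the center of the plateau. Let $\mathcal R$ be the set of cells within distance $cn^{a-s}$ of $z$, where $c$ is small. Since $a\le s$, we have $\mu_k\asymp\bar\mu$ on $\mathcal R$. Put

$$w_1=\lfloor Kn^{-s}/\log n\rfloor,\qquad\nu=\bar\mu w_1,\qquad\eta=\nu^{-1/2}\log n .$$

Then $|\mathcal R|=n^{a+d+o(1)}$, $w_1=n^{d+o(1)}$, and $w_1=o(|\mathcal R|)$. By (7), $|p_0'|\le Cn^{(3s-1)/2}$ on this region; for $\alpha=\infty$ the derivative is zero. Hence

$$|\mu_j-\mu_k|\le C\bar\mu\,\nu^{-1/2}\qquad(j,k\in\mathcal R,\ |j-k|\le2w_1).\tag{14}$$

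**Step 2: good blocks.** By Komlós, Major, and Tusnády (1975), a uniform empirical distribution function $F_n$ can be coupled with a Brownian motion $\mathbb B$ so that

$$\sup_t\big|n\{F_n(t)-t\}-\mathbb B(nt)+t\,\mathbb B(n)\big|\le C\log n$$

with probability tending to one. After the quantile transformation, we can therefore write

$$N_k-\mu_k=\sqrt{\mu_k}\,\xi_k-\mu_k\mathbb B(n)/n+r_k\qquad(k\in\mathcal R),\tag{15}$$

with $\xi_k$ iid standard normal. We work on the event that $\Omega_n$ holds, all interval sums of $r_k$ are $O(\log n)$, $\max|\xi_k|\le\log n$, and $|\mathbb B(n)|\le\sqrt n\log n$. Its probability tends to one.

Fix $\delta\in(0,d)$ and let $T=\lfloor n^{d-\delta}\rfloor$. A *block* consists of $2T$ consecutive groups of $\lceil\log^4n\rceil$ cells. Its length $w$ satisfies

$$\beta_n:=\eta\sqrt{\bar\mu w}=\sqrt{w/w_1}\,\log n=n^{-\delta/2+o(1)} .$$

Call a block *good* if it carries a vector $v$, constant on groups, such that $v$ is nonnegative and unimodal on the first half, $-v$ is nonnegative and unimodal on the second half, and

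$$\langle v,\xi\rangle\ge\|v\|^2=2u_*^3\log T .\tag{16}$$

Apply Lemma 4 to the normalized group sums in each half. By (8), a block is good with probability at least $T^{-a/d-o(1)}\ge n^{-a-o(1)}$.

Divide $\mathcal R$ into $2M$ zones of nearly equal length. The middle third of each zone contains $n^{a+\delta+o(1)}$ disjoint blocks, which are independent. With probability tending to one, every middle third contains a good block, and also a block that is good when read from right to left.

Let $f$ attain $\ell_M$. Its runs have at most $2M-1$ boundaries, so some zone lies inside a single run. By symmetry, assume that $f$ is nondecreasing there. Let $Q$ be a good block in the middle third of that zone, and let $\mu_*$ be the value of $\mu$ at the first cell of $Q$.

**Step 3: the fit is far from the truth.** Suppose that $f_k>b:=\mu_*(1+\eta)$ for some $k\in Q$. Then $f\ge b$ on the interval $E$ of $w_1$ cells immediately to the right of $Q$. By (14) and $\Omega_n$,

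$$\sqrt{b|E|}-\sqrt{N(E)}\ge c\eta\sqrt\nu-C\sqrt{\log n}\ge c\log n .$$

Lemma 1 gives $D_M\ge c\log^2n$, which is more than we need. If instead $f_k<\mu_*(1-\eta)$ for some $k\in Q$, the same argument applies to the left of $Q$.

**Step 4: the fit is close to the truth.** It remains to treat the case $|f_k/\mu_*-1|\le\eta$ on $Q$. Let $b$ be the first value of $f$ on $Q$, and set $h=v/\sqrt{\mu_*}$. Define $\tilde f=be^h$ on $Q$ and $\tilde f=f$ elsewhere.

The nondecreasing run now rises to the peak of $h$, falls to its trough, and rises again. So $\tilde f$ has at most $M+1$ modes. With $g_k=\log(f_k/b)$ and $\psi(h)=e^h-1-h\ge0$,

$$\ell(\tilde f)-\ell(f)\ge\sum_Q(N_k-b)h_k-b\sum_Q\psi(h_k)-\sum_Q(N_k-b)g_k .\tag{17}$$

The sequence $g$ is monotone and bounded by $3\eta$. By summation by parts and $\Omega_n$, the last sum in (17) has absolute value at most

$$C\eta\max_{E\subset Q}\big|N(E)-b|E|\big|\le C(\beta_n\log n+\beta_n^2)=o(1),$$

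where $E$ ranges over intervals.

Since $v$ is constant on groups and $\mu_*\geq c$, we have $\|h\|_\infty\le C\log^{-3/2}n$. Thus $b\sum_Q\psi(h_k)=(1+o(1))\|v\|^2/2$.

Finally, (15) gives

$$\sum_Q(N_k-b)h_k=\langle v,\xi\rangle+\sum_Qv_k\xi_k\Big(\sqrt{\mu_k/\mu_*}-1\Big)+\sum_Q\Big(\mu_k-b-\frac{\mu_k\mathbb B(n)}n\Big)h_k+\sum_Qr_kh_k .$$

We have $|\mu_k-b|\le C\bar\mu\eta$ and $|\mathbb B(n)|/n\le\eta$. By these bounds, (14), and the Cauchy–Schwarz inequality, the first two sums on the right are $O(\beta_n\|v\|)=o(1)$. The total variation of $h$ is $O(\|h\|_\infty)$, so summation by parts bounds the last sum by $C\|h\|_\infty\log n=o(1)$.

Combining (16) and (17),

$$D_M\ge2\langle v,\xi\rangle-(1+o(1))\|v\|^2-o(1)\ge\{2u_*^3(d-\delta)-o(1)\}\log n .$$

Since $\delta$ is arbitrary and $\rho=2du_*^3$, part (b) follows. ∎

## S3. Proof of Theorem 3

The criterion changes by $D_M-2\pi_n$ when $M$ is replaced by $M+1$.

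We first exclude $\hat M<M_0$. Choose a zigzag $x_1<y_1<\dots<x_{M_0}$ of $p_0$, and $\epsilon>0$ such that consecutive values along it differ by at least $4\epsilon$. Around these points choose disjoint intervals on which $p_0$ stays within $\epsilon$ of its value at the point.

Let $f$ attain $\ell_M$ for some $M<M_0$. Suppose that every interval around an $x_i$ contains a cell with $f_k>\bar\mu\{p_0(x_i)-2\epsilon\}$, and every interval around a $y_i$ contains a cell with $f_k<\bar\mu\{p_0(y_i)+2\epsilon\}$. Then $f$ would have a zigzag with $M_0$ peaks, which is impossible.

Hence, on all cells of one of these intervals and for some $0\le b\le C\bar\mu$, either $f_k\le b\le\mu_k-\epsilon\bar\mu$ or $f_k\ge b\ge\mu_k+\epsilon\bar\mu$. A subinterval with at least $cK$ cells lies inside one run of $f$. On $\Omega_n$, Lemma 1 gives $D_M\ge cn>2\pi_n$ for large $n$. So $P(\hat M\ge M_0)\to1$.

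If $\tau>3\sqrt3\,\kappa$, Theorem 1 shows that $\sup_{M\ge M_0}D_M<2\pi_n$ with probability tending to one. On that event $\hat M\le M_0$, which proves (a). Theorem 2(a) gives the same conclusion when $\tau>\rho/2$.

If $\tau<\rho/2$, Theorem 2(b) gives $P(D_M>2\pi_n)\to1$ for each fixed $M$. Therefore $P(\hat M=M)\to0$ for every $M$, and $\hat M\to\infty$ in probability. ∎
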